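# Nonparametric Identification of Bundle Valuations from Item-Level Variation in Aggregate Demand Models with Bundle-Specific Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consumer who can combine $J$ goods has $2^J-1$ valuations, while prices and characteristics usually vary only good by good. We show that market-level bundle shares can nevertheless identify the joint distribution of all these valuations and the random coefficients, with no independence restrictions among them. The missing variation comes from unobserved market-level shocks to the bundles. Their distribution is unknown, apart from finite variance and convex support. We assume full-support taste errors and two large-support regressors per good, one with a fixed and one with a continuously distributed coefficient. Prices may be endogenous, given complete instruments, if they do not respond to these regressors or do not respond to the bundle shocks. The taste distribution is identified when the bundle shocks have full support. For continuous positive taste densities, this condition is also necessary.

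## 1 Introduction

Whether goods are bought together because they are complements or because tastes for them are correlated is a central question in demand analysis (Gentzkow, 2007). For most purposes an average answer is not enough. The profitability of a bundle discount, and who gains from it, depend on the joint distribution of what consumers would pay for each good and each combination (Adams and Yellen, 1976).

Learning this distribution runs into a problem of dimension. With $J$ goods it is a function of $2^J-1$ variables. Stand-alone prices and characteristics move any one consumer's utilities in only $J$ directions, however many characteristics there are.

Dunker, Hoderlein and Kaido (2022, DHK henceforth) brought bundles into the nonparametric analysis of the model of Berry, Levinsohn and Pakes (1995). They identify the distribution of a heterogeneous bundle effect for two goods. They assume that, given the slope coefficients, this effect is independent of the taste for a good, and that the two tastes are i.i.d. They also exclude bundle-specific market unobservables, so that the number of demand shocks equals the number of shifters.

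This paper shows that removing the last restriction makes the independence restrictions unnecessary. A market with an unusually favorable shock to a bundle provides the kind of variation that a discount on that bundle would. If the shocks can be recovered, they supply the directions that the regressors lack.

Our main result, Theorem 3.2, recovers the shocks for any number of goods. When the bundle shocks have full support, it then identifies the joint distribution of all random coefficients, tastes and bundle effects. The theorem uses bundle shares and taste errors with full support. Each good needs a special regressor and a characteristic with a continuously distributed coefficient, both with large support. The shocks need finite variance, and the bundle shocks a convex support. Prices are instrumented under a completeness condition and one of two timing assumptions. Either they respond to all demand shocks but not to the regressors, or they respond to the regressors and item shocks, as in DHK, but not to the bundle shocks.

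Theorem 3.3 gives a converse for continuous positive taste densities. Without full-support bundle shocks, the taste distribution is not identified. In the two-good model without such shocks, and without DHK's independence assumptions, not even the fraction of consumers who regard the goods as complements is identified.

Recovering the shocks is the difficult part, because there can be exponentially more shocks than shifters. The completeness condition of Berry and Haile (2014) fails: a bundle shock is itself a function of shares, prices and included characteristics that has mean zero given the instruments. Full independence does not settle the matter either. In general simultaneous systems, shocks can be rotated in a way that depends on the covariates and leaves the data unchanged (Benkard and Berry, 2006).

Random coefficients rule out such rotations. A large value of one good's characteristic splits each market into consumers who always buy that good and consumers who never do. Each group faces a problem with one good fewer, and both are observed under the same market shocks. By induction, this identifies the distribution of the shocks up to displacements in a single direction. A convexity argument removes the remaining ambiguity. No genericity condition is involved, and normal shocks with any nonsingular covariance matrix are covered.

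Two extensions relax the main assumptions. With logit errors and bounded slope coefficients, arbitrarily small open supports suffice for the regressors and the bundle shocks. With two goods and a cost index on the supply side, no timing assumption is needed.

**Related literature:** DHK is the closest paper. Fox and Lazzati (2017) identify bundle models without bundle-specific prices, under restrictions on how the bundle effect varies across consumers. Allen and Rehbeck (2022) bound the fraction of consumers for whom two goods are complements. Allen and Rehbeck (2020) identify random slopes that are independent of the intercepts, but do not recover the distribution of the intercepts. Iaria and Wang (2020) treat endogenous prices in a mixed logit model of bundles. To our knowledge, no earlier result identifies an unrestricted joint distribution of bundle valuations from item-level regressors.

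Berry and Haile (2014, 2018) and Matzkin (2008) recover a vector of shocks using one shifter per shock. Borusyak, Chen, Hull and Lei (2026) allow the shifters to be endogenous proxies, again with one per alternative.

Several of our tools are borrowed. The surplus function is due to McFadden (1981), and its use for inversion follows Chiong, Galichon and Shum (2016). Our convexity inequality is the one behind the uniqueness of monotone transport maps (Brenier, 1991). Chernozhukov, Galichon, Henry and Pass (2021) use that uniqueness for identification when the distribution of the unobservables is known. Here it is unknown. The final step from demand to tastes follows Lewbel (2000), Fox (2021) and DHK.

**Structure of the paper:** Section 2 sets out the model. Section 3 states the main results, and Section 4 discusses what remains open. The appendix contains the extensions and all proofs.

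## 2 Preliminaries

### 2.1 Model

Consumers choose one bundle from a known family $\mathcal B$ of subsets of $\{1,\dots,J\}$ that contains the empty set and all singletons. There are $n=|\mathcal B|-1$ nonempty bundles, of which $m=n-J$ contain more than one good.

In market $t$, good $j$ has a price $P_{jt}$ and characteristics $X_{jt}=(X^{(1)}_{jt},X^{(2)}_{jt})\in\mathbb R\times\mathbb R^d$, with $d\ge1$. Consumer $i$ obtains zero from the empty set and

$$
U_{iBt}=\sum_{j\in B}\big(X^{(1)}_{jt}+X^{(2)\prime}_{jt}\beta_{it}+\alpha_{it}P_{jt}\big)+\Xi_{Bt}+\epsilon_{iBt}
\tag{2.1}
$$

from a nonempty bundle $B$. The vector $\Xi_t\in\mathbb R^n$ is unobserved and common to all consumers in the market. We drop the subscripts $i$ and $t$ from now on, and write $j$ for $\{j\}$. Define

$$
\eta_B=\Xi_B-\sum_{j\in B}\Xi_j,\qquad \Delta_B=\epsilon_B-\sum_{j\in B}\epsilon_j .
$$

We call $\Xi_j$ an *item shock*, $\eta_B$ a *bundle shock* and $\Delta_B$ a *bundle effect*. Since $\eta$ vanishes on singletons, we treat it as an element of $\mathbb R^m\subset\mathbb R^n$.

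The econometrician observes the joint distribution of the bundle shares $S$, prices $P$, characteristics $X$ and instruments $Z$.

**Example 1 (Two goods).** With $J=2$, all four bundles available and $\eta\equiv0$, (2.1) is the bundle model of DHK.

**Example 2 (Baskets).** The family $\mathcal B$ may consist of all subsets, all subsets up to a given size, or all baskets with at most one brand from each category.

**Assumption 2.1.** The coefficients $\theta=(\alpha,\beta,\epsilon)$ have the same distribution $F$ in every market. Under $F$:

1. $\alpha<0$ almost surely.
2. The first component $\gamma$ of $\beta$ has no atoms.
3. Given $(\alpha,\beta)$, $\epsilon$ has an everywhere positive density on $\mathbb R^n$.

We impose no moment conditions on $\theta$ and no independence among its components.

**Assumption 2.2.** $\Xi$ has finite second moments, and the support $\mathcal P$ of $P$ has nonempty interior. There is a closed convex set $H\subset\mathbb R^m$ that is the support of $\eta$ given $P=p$ for almost every $p$.

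The set $H$ need not be known. It may be a point, a subspace, a bounded set or all of $\mathbb R^m$.

### 2.2 Structural Demand

For $z\in\mathbb R^J$, let $(Az)_B=\sum_{j\in B}z_j$. Put $D_j=X^{(1)}_j+\Xi_j$. The part of utility that is common to all consumers is

$$
\delta=AX^{(1)}+\Xi=AD+\eta .
$$

It lies in the closed convex set $K=\{Az+y:\ z\in\mathbb R^J,\ y\in H\}$.

For a matrix of characteristics $x\in\mathbb R^{J\times d}$, let $\phi_B(\delta,x,p)$ be the probability that $B$ is chosen when the utilities of the nonempty bundles are $\delta+A(x\beta+\alpha p)+\epsilon$. Then

$$
S=\phi(\delta,X^{(2)},P).
$$

The function $\phi$ is continuous, and it is injective in $\delta$ by Lemma 1 in the appendix. Each candidate $F$ therefore assigns a unique $\delta$ to each market.

We use either of two assumptions on prices. We say that $V$ is *complete for* $W$ if $E[g(V)\mid W]=0$ implies $g(V)=0$ almost surely, for every integrable $g(V)$.

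**Assumption 2.3 (Prices do not respond to the regressors).**

1. $X$ is independent of $(\Xi,P,Z)$.
2. $E[\Xi\mid Z]=0$, and $P$ is complete for $Z$.
3. $X$ has full support.

Here prices may depend on all $n$ shocks in any way. The assumption fits regressors, such as randomized advertising, that are realized after prices are set. If prices are exogenous, take $Z=P$, and completeness is automatic.

**Assumption 2.4 (Prices do not respond to the bundle shocks).**

1. $\eta$ has mean zero and is independent of $(X,Z,P,D)$.
2. $E[\Xi_j\mid X,Z]=0$ for each good $j$, $D$ has finite second moments, and $(D,X^{(2)},P)$ is complete for $(X,Z)$.
3. The support of $(D,X^{(2)},P)$ is $\mathbb R^J\times\mathbb R^{J\times d}\times\mathcal P$.

Here prices may depend on characteristics and item shocks in any way. When $\eta\equiv0$, the moment and completeness conditions are those of Berry and Haile (2014) and DHK. Neither assumption asks the instruments to move the bundle shocks.

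A *structure* consists of $F$ and a joint distribution of $(\Xi,X,P,Z)$. An object is *identified* under a list of assumptions if it is the same in all structures that satisfy the list and generate the same distribution of $(S,P,X,Z)$.

## 3 Identification of the Random Coefficient Distribution

We first solve the problem with exogenous regressors and fixed prices. We then reduce the model of Section 2 to that case.

### 3.1 Recovering many shocks from few shifters

The induction requires a slightly more general setting. Let $\mathcal B$ be any nonempty family of subsets of $\{1,\dots,J\}$. Let $\mathbb V$ be the space $\mathbb R^{\mathcal B}$ modulo constant vectors, and define $A:\mathbb R^J\to\mathbb V$ as before.

A *population* is a distribution $Q$ of $(\gamma,e)\in\mathbb R\times\mathbb V$ such that $\gamma$ has no atoms and the distribution of $e$ given $\gamma$ is equivalent to Lebesgue measure. Its demand function is

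$$
\sigma_B(\delta,w)=Q\big(B\text{ maximizes }\delta+\gamma Aw+e\big),\qquad \delta\in\mathbb V,\ w\in\mathbb R^J .
$$

A *shock law* is a distribution $\mu$ on $\mathbb V$ with mean zero and finite second moments. Let $K(\mu)$ be the closure of $\operatorname{supp}\mu+A\mathbb R^J$.

Two pairs $(Q,\mu)$ and $(\tilde Q,\tilde\mu)$ are *equivalent* if, for $\xi\sim\mu$ and $\tilde\xi\sim\tilde\mu$,

$$
\sigma(\xi+Az,w)\ \overset{d}{=}\ \tilde\sigma(\tilde\xi+Az,w)\qquad\text{for all }z,w\in\mathbb R^J .
\tag{3.1}
$$

**Theorem 3.1.** *If $(Q,\mu)$ and $(\tilde Q,\tilde\mu)$ are equivalent and $K(\mu)$ is convex, then $\mu=\tilde\mu$, and $\sigma=\tilde\sigma$ on $K(\mu)\times\mathbb R^J$.*

The two regressors play different roles. Setting $w_J=\lambda$ and $z_J=-\lambda b$ adds $\lambda(\gamma-b)$ to every bundle that contains good $J$. As $\lambda\to\infty$, the market splits at $\gamma=b$. The two groups jointly reveal all differences of shocks among bundles without $J$ and among bundles with $J$. Only the level of the second set relative to the first is left open.

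That is exactly the direction in which $z_J$ moves utilities. For two equivalent pairs, consider the loss that consumers would suffer if they chose according to the other pair's shocks. This loss is nonnegative, and we show that its integral over $z_J$ is zero. The two pairs must therefore assign the same shocks to each market.

### 3.2 Endogenous prices

**Theorem 3.2.** *Suppose Assumptions 2.1 and 2.2 hold, and maintain either Assumption 2.3 or Assumption 2.4. Then:*

*(i) The shocks $\Xi$ are identified in almost every market, and $\phi$ is identified on $K\times\mathbb R^{J\times d}\times\mathcal P$.*

*(ii) If $H=\mathbb R^m$, the joint distribution $F$ of $(\alpha,\beta,\epsilon)$ is identified.*

The bundle effects are linear functions of $\epsilon$. Part (ii) therefore identifies their dependence on each other, on the tastes for single goods and on price sensitivity.

A general price schedule $(\pi_B)_{B\in\mathcal B}$ replaces $\sum_{j\in B}P_j$ in (2.1) by $\pi_B$. Each consumer's choice and money-metric utility are then known functions of $\theta$ and the market variables. This gives the following corollary.

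**Corollary 3.1.** *Under the conditions of Theorem 3.2(ii), demand under every bundle price schedule is identified in almost every market. So is the distribution across consumers of the compensating variation between any two schedules.*

**Remark 3.1.** No bundle discount needs to occur in the data. The substantive restriction is that markets differ through additive shocks, while $F$ is common to them. This is the usual restriction of aggregate demand models, applied to bundles.

### 3.3 Why bundle shocks are needed

Consider two populations, each made up of three equally likely types.

| Population | Good 1 | Good 2 | Both | $\Delta$ |
|---|---|---|---|---|
| I | 1 | 1 | 1 | −1 |
| I | 0 | 0 | −1 | −1 |
| I | −1 | −1 | 0 | 2 |
| II | 0 | −1 | 0 | 1 |
| II | −1 | 0 | 0 | 1 |
| II | 1 | 1 | 0 | −2 |

Apart from ties, the two populations have the same four bundle shares at every pair of item prices. Yet the goods are complements for one third of the first and two thirds of the second. The next result shows that such failures are the rule.

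**Theorem 3.3.** *Let the assumptions of Theorem 3.2 hold. Suppose $F$ has a density that is continuous and positive on $\mathcal U\times\mathbb R^n$ for some nonempty open set $\mathcal U$ of values of $(\alpha,\beta)$. Then:*

*(i) $F$ is identified if and only if $H=\mathbb R^m$.*

*(ii) In Example 1, neither $\Pr(\Delta_{\{1,2\}}>0)$ nor the distribution of $\epsilon_{\{1,2\}}$ is identified.*

**Remark 3.2.** The alternative distributions constructed in the proof generate the same demand on $K$ at all item prices and characteristics. Item-level experiments would not distinguish them. In particular, DHK's independence conditions cannot simply be dropped from their model.

## 4 Outlook

Bundle-specific unobservables make the demand system harder to invert, but they also contain information that item-level regressors cannot provide. Under the assumptions of Theorem 3.2, random coefficients make that information recoverable.

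Three questions remain open. For three or more goods, we do not cover prices that respond to both the regressors and the bundle shocks. The splitting argument requires that each good be bought at most once. Finally, the general result uses limits of the regressors, and we make no claim about attainable rates of estimation.

## A Supplement

Throughout, a tilde marks the objects of a second structure that generates the same data.

### A.1 Extensions

#### A.1.1 Small supports with logit errors

Applications often include a logit error for each bundle. The large-support conditions can then be dropped.

**Assumption A.1.** $\beta$ is bounded, and $\epsilon_B=\epsilon^\circ_B+g_B-g_\emptyset$. The $g_B$, $B\in\mathcal B$, are i.i.d. standard Type-I extreme value and independent of $(\alpha,\beta,\epsilon^\circ)$.

**Theorem A.1.** *Add Assumption A.1 to the assumptions of Theorem 3.2, and weaken the support conditions as follows. Under Assumption 2.3, the support of $X$ has nonempty interior. Under Assumption 2.4, the support of $(D,X^{(2)},P)$ contains $\mathcal N\times\mathcal P$ for some nonempty open set $\mathcal N$. If $H$ has nonempty interior in $\mathbb R^m$, then $F$ is identified.*

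#### A.1.2 Two goods without a timing assumption

With a single bundle shock, an index structure on the supply side can replace the timing and completeness assumptions. Let $Z\in\mathbb R^2$ be cost shifters, let $\Omega\in\mathbb R^2$ be unobserved cost shocks, and put $C=Z+\Omega$.

**Assumption A.2.** $J=2$, all four bundles are available, and:

1. $(\Xi_1,\Xi_2,\Omega,\eta)$ is independent of $(X,Z)$, has mean zero and has a continuous positive density on $\mathbb R^5$. The marginal density of $\eta$ is continuous.
2. $X^{(2)}$ has full support. Given $X^{(2)}$, the vector $(X^{(1)},Z)$ has a positive density on $\mathbb R^4$.
3. Given $X^{(2)}$, the outcome $(S,P)$ is the image of $(D,C,\eta)$ under an unknown homeomorphism from $\mathbb R^5$ onto $\Sigma\times\mathcal P^\circ$. Here $\Sigma$ is the open simplex of shares and $\mathcal P^\circ$ is a given open set.

**Theorem A.2.** *Under Assumptions 2.1 and A.2, $F$ is identified.*

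The proof combines the density method of Matzkin (2008) and Berry and Haile (2018) with a conditional rank argument of the kind used by Imbens and Newey (2009).

### A.2 Proofs

**Lemma 1.** *Fix a population and $w$, and write $u=\gamma Aw+e$ and $\sigma=\sigma(\cdot,w)$. For $\delta\in\mathbb R^{\mathcal B}$, define*

$$
G(\delta)=E\big[\max_B(\delta_B+u_B)-\max_Bu_B\big].
$$

*Then $G$ is Lipschitz and continuously differentiable, $\nabla G=\sigma$, and $G(\delta+c\mathbf 1)=G(\delta)+c$. The function*

$$
R(\delta^*,\delta)=G(\delta^*)-G(\delta)-\sigma(\delta)'(\delta^*-\delta)
$$

*is well defined on $\mathbb V\times\mathbb V$, is nonnegative, and vanishes only if $\delta^*=\delta$. In particular, $\sigma$ is injective on $\mathbb V$.*

**Proof of Lemma 1.** The integrand is 1-Lipschitz in $\delta$ for the maximum norm and vanishes at zero. Ties have probability zero. The claims about $G$ follow by dominated convergence.

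Let $B(\delta)$ be the bundle chosen at $\delta$. Then

$$
R(\delta^*,\delta)=E\big[\max_B(\delta^*+u)_B-(\delta^*+u)_{B(\delta)}\big]\ge0 .
$$

If $\delta^*\neq\delta$ in $\mathbb V$, there are bundles $B_1,B_2$ with $(\delta^*-\delta)_{B_2}>(\delta^*-\delta)_{B_1}$. For a nonempty open set of $u$, $B_1$ is chosen at $\delta$ while $B_2$ is strictly better than $B_1$ at $\delta^*$. This set has positive probability, so $R(\delta^*,\delta)>0$.

Finally, $\sigma(\delta)=\sigma(\delta^*)$ implies $R(\delta^*,\delta)+R(\delta,\delta^*)=0$, and hence $\delta=\delta^*$. ∎

**Proof of Theorem 3.1.** We use induction on $J$, for all families $\mathcal B$ at once. If $J=0$, then $\mathbb V=\{0\}$ and there is nothing to prove.

Let $J\ge1$. Let $\mathcal B^0$ and $\mathcal B^1$ be the bundles without and with good $J$. Let $a\in\mathbb V$ be the indicator vector of $\mathcal B^1$, which is the last column of $A$. If either family is empty, good $J$ affects no comparison, and the induction hypothesis applies directly. So assume that both are nonempty, in which case $a\ne0$.

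Deleting $J$ turns each $\mathcal B^i$ into a family on $J-1$ goods, with space $\mathbb V^i$ and map $A^i$. Write $\delta^i\in\mathbb V^i$ for the restriction of $\delta$ to $\mathcal B^i$. Write $z^\circ,w^\circ$ for the first $J-1$ coordinates of $z,w$. Then $(Az)^i=A^iz^\circ$, and the linear map $\delta\mapsto(\delta^0,\delta^1)$ has kernel $\mathbb Ra$.

The distribution $\mu^i$ of $\xi^i$ is a shock law. The set $K(\mu^i)$ is the closure of the image of $K(\mu)$, so it is convex.

*Step 1: Demand within each family.* Let $\sigma^i$ be the demand function of the distribution of $(\gamma,e^i)$. This distribution is a population, because $e\mapsto e^i$ is linear and onto. By dominated convergence, for every $(\delta,w)$,

$$
\lim_{L\to\infty}\sigma(\delta-La,w)=\big(\sigma^0(\delta^0,w^\circ),0\big),\qquad
\lim_{L\to\infty}\sigma(\delta+La,w)=\big(0,\sigma^1(\delta^1,w^\circ)\big).
\tag{A.1}
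$$

The same holds for $\tilde\sigma$. Letting $z_J\to\pm\infty$ in (3.1) shows that the two restricted pairs on each $\mathcal B^i$ are equivalent. By the induction hypothesis,

$$
\mu^i=\tilde\mu^i,\qquad \sigma^i=\tilde\sigma^i\ \text{ on }K(\mu^i)\times\mathbb R^{J-1},\qquad i=0,1.
\tag{A.2}
$$

*Step 2: Splitting the market.* Since $\gamma$ has no atoms, there is $b$ with $Q(\gamma<b)=1/2$. Let $\tau^0$ be the demand function of the distribution of $(\gamma,e^0)$ given $\gamma<b$. Let $\tau^1$ be that of $(\gamma,e^1)$ given $\gamma>b$. Both conditional distributions are populations.

Set $z_J=-\lambda b$ and $w_J=\lambda$. As $\lambda\to\infty$, for every $\delta$,

$$
\sigma(\delta+Az,w)\ \to\ \tfrac12\Big(\tau^0(\delta^0+A^0z^\circ,w^\circ),\ \tau^1(\delta^1+A^1z^\circ,w^\circ)\Big).
\tag{A.3}
$$

Under $\tilde Q$, the total share of $\mathcal B^0$ converges to the constant $\tilde Q(\gamma<b)$. By (3.1), this constant is $1/2$. Hence (A.3) also holds with tildes, for the same $b$.

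By (3.1), the two limits, evaluated at $\xi$ and $\tilde\xi$, have the same joint distribution for all $(z^\circ,w^\circ)$. Taking each component separately and applying the induction hypothesis gives $\tau^i=\tilde\tau^i$ on $K(\mu^i)\times\mathbb R^{J-1}$.

Now take the components together, at $z^\circ=w^\circ=0$. Since $\tilde\xi^i\in K(\mu^i)$ almost surely by (A.2),

$$
\big(\tau^0(\xi^0,0),\tau^1(\xi^1,0)\big)\ \overset d=\ \big(\tau^0(\tilde\xi^0,0),\tau^1(\tilde\xi^1,0)\big).
$$

By Lemma 1, the maps $\tau^i(\cdot,0)$ are continuous and injective, so they have Borel inverses on their ranges. Thus $(\xi^0,\xi^1)\overset d=(\tilde\xi^0,\tilde\xi^1)$.

Draw this common vector first, and then draw $\xi$ and $\tilde\xi$ from their conditional distributions given it. This produces a coupling with

$$
\tilde\xi=\xi+Ta,\qquad E[T]=0,\qquad E[T^2]<\infty .
\tag{A.4}
$$

The moment properties hold because both shock laws have mean zero and finite second moments.

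*Step 3: A nonnegative loss.* Fix $w$ and $z^\circ$, and put $\delta^\circ=A(z^\circ,0)$. Let $G$ and $\tilde G$ be as in Lemma 1. Their difference $k=G-\tilde G$ is a Lipschitz function on $\mathbb V$. Define

$$
r(t)=E\,k(\tilde\xi+\delta^\circ+ta)-E\,k(\xi+\delta^\circ+ta),\qquad t\in\mathbb R .
$$

This function is continuous and does not depend on how $\xi$ and $\tilde\xi$ are coupled.

For each $t$, (3.1) provides a second coupling, obtained by drawing the shares first. It consists of $Y_t\overset d=\xi+\delta^\circ+ta$ and $\tilde Y_t\overset d=\tilde\xi+\delta^\circ+ta$ with

$$
\sigma(Y_t,w)=\tilde\sigma(\tilde Y_t,w)\quad\text{almost surely}.
\tag{A.5}
$$

Under (A.5), the linear terms in $R(\tilde Y_t,Y_t)+\tilde R(Y_t,\tilde Y_t)$ cancel, and the sum equals $k(\tilde Y_t)-k(Y_t)$. Hence

$$
r(t)=E\big[R(\tilde Y_t,Y_t)+\tilde R(Y_t,\tilde Y_t)\big]\ge0,
\tag{A.6}
$$

with equality only if $Y_t=\tilde Y_t$ almost surely.

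*Step 4: The loss integrates to zero.* Put $k^\pm_L(\delta)=k(\delta\pm La)-k(\pm La)$. Then $|k_L^\pm(\delta)|\le c\|\delta\|$, with $c$ independent of $L$.

The closed convex set $K(\mu)$ contains $0$, the mean of $\mu$. For $\delta\in K(\mu)$, it therefore contains $s\delta$ for all $s\in[0,1]$. By (A.1), (A.2) and bounded convergence,

$$
k_L^\pm(\delta)=\int_0^1(\sigma-\tilde\sigma)(s\delta\pm La,w)'\delta\,ds\ \to\ 0\qquad\text{as }L\to\infty .
\tag{A.7}
$$

Now evaluate $r$ under the coupling (A.4), and write $\zeta=\xi+\delta^\circ$. Fubini's theorem and a change of variables give

$$
\begin{aligned}
\int_{-L}^Lr(t)\,dt
&=E\int_0^T\big[k(\zeta+va+La)-k(\zeta+va-La)\big]dv\\
&=E\int_0^T\big[k_L^+(\zeta+va)-k_L^-(\zeta+va)\big]dv .
\end{aligned}
$$

The second equality uses $E[T]=0$. Almost surely, $\zeta+va\in K(\mu)$ for every $v$, so the integrand tends to zero by (A.7). The inner integral is bounded by a constant times $|T|(\|\zeta\|+|T|)$, which is integrable. By dominated convergence, $\int_{\mathbb R}r(t)\,dt=0$.

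Since $r$ is continuous and nonnegative, it vanishes identically. By (A.6), $Y_t=\tilde Y_t$ almost surely for every $t$, so $\mu=\tilde\mu$. By (A.5) and continuity, $\sigma(\cdot,w)=\tilde\sigma(\cdot,w)$ on $\operatorname{supp}\mu+A(z^\circ,t)$. As $z^\circ$, $t$ and $w$ were arbitrary, the two functions agree on $K(\mu)\times\mathbb R^J$. ∎

**Lemma 2.** *Let $F$ and $\tilde F$ satisfy Assumption 2.1. If $\phi=\tilde\phi$ on $\mathbb R^n\times\mathbb R^{J\times d}\times\mathcal P_0$ for a nonempty open set $\mathcal P_0$, then $F=\tilde F$.*

**Proof of Lemma 2.** The function $v\mapsto\phi_\emptyset(-v,x,p)$ is the distribution function of $\epsilon+A(x\beta+\alpha p)$. Hence the characteristic functions of $F$ and $\tilde F$ agree at all points

$$
(p'A't,\ x'A't,\ t),\qquad t\in\mathbb R^n,\ x\in\mathbb R^{J\times d},\ p\in\mathcal P_0 .
$$

Fix $t$ with $A't\neq0$. The second argument ranges over $\mathbb R^d$, and the first ranges separately over a set that contains an interval.

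Since $\alpha<0$, the difference of the characteristic functions extends in its first argument to a function that is continuous on the closed lower half-plane and holomorphic inside it. It vanishes on a boundary interval, so it vanishes identically by Schwarz reflection. Vectors with $A't\ne0$ are dense, so the characteristic functions agree everywhere. ∎

**Proof of Theorem 3.2.** Take two structures that satisfy the assumptions and generate the same data. Identify $\mathbb V$ with $\mathbb R^n$ by setting the coordinate of the empty set to zero.

The map $(\delta,x,p)\mapsto(\phi(\delta,x,p),x,p)$ is continuous and injective, and so is its counterpart for $\tilde\phi$. Hence $\delta$ and $\tilde\delta$ are Borel functions of $(S,X^{(2)},P)$. We may therefore define the shocks of both structures on the probability space of the observables, where each set of shocks satisfies its assumptions.

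Write $x=(w,x_-)$, where $w$ is the first column, and $\beta=(\gamma,\beta_-)$. For fixed $(x_-,p)$ and any constant $c\in\mathbb R^n$, the distribution of

$$
\big(\gamma,\ \epsilon+c+A(x_-\beta_-+\alpha p)\big)
\tag{A.8}
$$

is a population by Assumption 2.1. Its demand function is $(\delta,w)\mapsto\phi(\delta+c,x,p)$.

*Part (i) under Assumption 2.3.* Let $\Xi_p$ have the distribution of $\Xi$ given $P=p$, and let $c(p)$ be its mean. Since $X$ is independent of $(\Xi,P)$, for almost every $p$ we have

$$
\phi(\Xi_p+Az,x,p)\ \overset d=\ \tilde\phi(\tilde\Xi_p+Az,x,p)
\tag{A.9}
$$

for almost every value $(z,x)$ of $X$. By continuity and full support, (A.9) holds for all $(z,x)$.

For each $x_-$, apply Theorem 3.1 to the populations (A.8) with constants $c(p)$ and $\tilde c(p)$, and to the shocks $\Xi_p-c(p)$ and $\tilde\Xi_p-\tilde c(p)$. Here $K(\mu)=K-c(p)$, which is convex. With $h(p)=\tilde c(p)-c(p)$, we obtain

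$$
\phi(\delta,x,p)=\tilde\phi(\delta+h(p),x,p)\qquad\text{for all }\delta\in K\text{ and all }x .
$$

Injectivity of $\tilde\phi$ gives $\tilde\Xi=\Xi+h(P)$ almost surely. Both shock vectors have mean zero given $Z$, so $E[h(P)\mid Z]=0$. Completeness gives $h(P)=0$. Thus $\tilde\Xi=\Xi$, and continuity in $p$ extends $\phi=\tilde\phi$ to $K\times\mathbb R^{J\times d}\times\mathcal P$.

*Part (i) under Assumption 2.4.* The vector $\tilde D$ is a function of $(S,X^{(2)},P)$, and hence of $(D,\eta,X^{(2)},P)$. Since $\eta$ is independent of $(X,Z,P,D)$,

$$
E[\tilde D\mid D,X,P,Z]=g(D,X^{(2)},P)
$$

for some function $g$. Both $D$ and $\tilde D$ have conditional mean $X^{(1)}$ given $(X,Z)$. Therefore $E[g(D,X^{(2)},P)-D\mid X,Z]=0$, and completeness gives $g(D,X^{(2)},P)=D$.

It follows that $E[\tilde D\mid D]=D$, so

$$
E\|\tilde D-D\|^2=E\|\tilde D\|^2-E\|D\|^2 .
$$

Exchanging the two structures reverses the sign of the right side. Hence $\tilde D=D$ almost surely.

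Both $\eta$ and $\tilde\eta$ are now independent of the same vector $(D,X^{(2)},P)$. Conditioning on it and using continuity gives

$$
\phi(\eta+Az,x,p)\ \overset d=\ \tilde\phi(\tilde\eta+Az,x,p)
\tag{A.10}
$$

for all $(z,x)$ and all $p\in\mathcal P$. Apply Theorem 3.1 to the populations (A.8) with $c=0$, and to the shocks $\eta$ and $\tilde\eta$. This gives $\phi=\tilde\phi$ on $K\times\mathbb R^{J\times d}\times\mathcal P$. Injectivity then gives $\tilde\delta=\delta$, and so $\tilde\Xi=\Xi$.

*Part (ii).* If $H=\mathbb R^m$, then $K=\mathbb R^n$, and Lemma 2 applies. ∎

**Proof of Theorem 3.3.** Let $f$ be the density of $F$, and let $\rho$ be a bounded probability density with compact support in $\mathcal U$. Suppose $q$ is bounded, compactly supported in $\mathbb R^n$ and has integral zero. For small $\kappa>0$,

$$
\tilde f(\alpha,\beta,\epsilon)=f(\alpha,\beta,\epsilon)+\kappa\,\rho(\alpha,\beta)\,q(\epsilon)
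$$

is a density that satisfies Assumption 2.1. We keep the distribution of $(\Xi,X,P,Z)$ fixed and choose $q$ so that demand on $K$ is unchanged.

(i) Sufficiency is Theorem 3.2. Suppose $H\ne\mathbb R^m$. Then there is a nonzero smooth function $h$ with compact support disjoint from $K$.

Number the nonempty bundles $1,\dots,n$, and let $M(v)=\max(0,v_1,\dots,v_n)$. Define

$$
\mathcal L=(-1)^{n+1}\partial_1\cdots\partial_n(\partial_1+\dots+\partial_n).
$$

Since $\sum_l\partial_lM=1-\prod_l1\{v_l<0\}$, the distribution $\mathcal LM$ is the unit mass at zero. Put $q(e)=(\mathcal Lh)(-e)$. This function has integral zero, and

$$
\int M(v+e)\,q(e)\,de=(M*\mathcal Lh)(v)=h(v).
$$

In particular, $q\neq0$.

The gradient of $M$ is the vector of choice indicators. The perturbation therefore changes the shares of the nonempty bundles by

$$
\kappa\int\nabla h\big(\delta+A(x\beta+\alpha p)\big)\rho(\alpha,\beta)\,d\alpha\,d\beta .
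$$

This is zero for $\delta\in K$, because $K+A\mathbb R^J=K$. So $\tilde f\ne f$ generates the same data.

(ii) Describe a type by its values for good 1, good 2 and both. Let it face net item prices $(\pi_1,\pi_2)\in\mathbb R^2$, and ignore ties.

For $u\ge v$, the type $\mathsf S(u,v)=(u,u,u+v)$ buys nothing if $\min_j\pi_j>u$. It buys both goods if $\max_j\pi_j<v$, and otherwise it buys the cheaper good.

For $u\ge v$, the type $\mathsf C(u,v)=(v,-u,0)$ buys only good 1 if $\pi_1<v$ and $\pi_2>-v$. It buys only good 2 if $\pi_1>u$ and $\pi_2<-u$. Otherwise it buys both goods if $\pi_1+\pi_2<0$, and nothing if not.

In each family, the vector of choice indicators is a function of $u$ plus a function of $v$. Identifying types with their indicator vectors, we get

$$
\begin{aligned}
\mathsf S(1,0)+\mathsf S(0,-1)&=\mathsf S(1,-1)+\mathsf S(0,0),\\
\mathsf C(1,0)+\mathsf C(0,-1)&=\mathsf C(1,-1)+\mathsf C(0,0).
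\end{aligned}
$$

Since $\mathsf S(0,0)=\mathsf C(0,0)$,

$$
\mathsf S(1,0)+\mathsf S(0,-1)+\mathsf C(1,-1)=\mathsf C(1,0)+\mathsf C(0,-1)+\mathsf S(1,-1).
$$

These are populations I and II of Section 3.3.

Multiply each type's values by $s$ and add $(t_1,t_2,t_1+t_2)$, where $(s,t_1,t_2)$ is uniform on $[1,2]\times[0,1]^2$. The two populations still have equal shares at all item prices. All six types have $\Delta\ne0$, so the resulting distributions have bounded, compactly supported densities $q_{\mathrm I}$ and $q_{\mathrm{II}}$.

Take $q=q_{\mathrm{II}}-q_{\mathrm I}$. A consumer in Example 1 faces net prices $\pi_j=-(D_j+X_j^{(2)\prime}\beta+\alpha P_j)$, so demand is unchanged. However, $\Pr(\Delta_{\{1,2\}}>0)$ rises by $\kappa/3$. The distribution of $\epsilon_{\{1,2\}}$ also changes, because its variance differs under $q_{\mathrm I}$ and $q_{\mathrm{II}}$. ∎

**Proof of Theorem A.1.** The logit map $v\mapsto e^{v_B}/\sum_{B'}e^{v_{B'}}$ is holomorphic and bounded by $\sqrt2$ when all $|\operatorname{Im}v_{B'}|<\pi/4$. Since $\beta$ is bounded, for each $p$ the function $\phi(\cdot,\cdot,p)$ extends to a bounded holomorphic function on a tube around the real $(\delta,x)$-space. The same holds for $\tilde\phi$.

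Every moment of either side of (A.9) or (A.10) is therefore real analytic in $(z,x)$. The weakened support conditions give equality of these moments on an open set, and hence everywhere. Shares are bounded, so their moments determine their distribution. Thus the relevant one of (A.9) and (A.10) holds for all $(z,x)$.

This was the only use of the large-support conditions in the proof of Theorem 3.2(i). Hence $\phi=\tilde\phi$ on $K\times\mathbb R^{J\times d}\times\mathcal P$. Since $K$ has nonempty interior, analyticity extends the equality to all $\delta$, and Lemma 2 applies. ∎

**Proof of Theorem A.2.** Condition on $X^{(2)}=x$, outside a null set. Let $N=(X^{(1)},Z)$ have density $f_N$, and put $W=(D,C)$. Let $g(\cdot\mid y)$ be the density of $(\Xi_1,\Xi_2,\Omega)$ given $\eta=y$. Let $c(y)$ be the vector of its marginal medians. The medians are unique by positivity, and continuous in $y$ by Scheffé's lemma.

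The outcome $O=(S,P)$ determines $(W,\eta)$ and is determined by it. Given $O$, the density of $N$ at $v$ is proportional to $f_N(v)g(W-v\mid\eta)$. Dividing by $f_N$, normalizing and taking medians identifies

$$
\ell=W-c(\eta)
$$

as a function of $O$. This function is the same in both structures almost everywhere, and hence everywhere by continuity.

Both $(\ell,\eta)$ and $(\ell,\tilde\eta)$ are homeomorphisms from $\Sigma\times\mathcal P^\circ$ onto $\mathbb R^5$. So $\tilde\eta=\Lambda(\ell,\eta)$, where $\Lambda$ is continuous and each $\Lambda(l,\cdot)$ is a homeomorphism of $\mathbb R$.

Let $\nu$ be the distribution of $\eta$. For every nonnegative Borel function $\psi$, independence gives

$$
E\big[\psi(\ell,\eta)/f_N(N)\big]=\iint\psi(l,y)\,dl\,\nu(dy).
$$

The same formula holds for $\tilde\eta$ and $\tilde\nu$. Hence $\Lambda(l,\cdot)$ maps $\nu$ to $\tilde\nu$ for almost every $l$, and so for every $l$ by continuity. Only two homeomorphisms of $\mathbb R$ do this, one increasing and one decreasing. By continuity, $\Lambda$ does not depend on $l$.

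It follows that $\tilde\eta=\Lambda(\eta)$ and $\tilde D=D+h(\eta)$ for some continuous function $h$. Every $(\delta,p)\in\mathbb R^3\times\mathcal P^\circ$ occurs, by Assumption A.2(3) and injectivity. Writing demand as a function of $(D,\eta)$, we have

$$
\tilde\phi\big(z+h(y),\Lambda(y),x,p\big)=\phi(z,y,x,p)\qquad\text{for all }z\in\mathbb R^2,\ y\in\mathbb R,\ p\in\mathcal P^\circ .
$$

Fix $p$ and let $z_2\to-\infty$. The share of good 1 gives $\tilde\Phi_1(z_1+h_1(y))=\Phi_1(z_1)$, for strictly increasing functions $\Phi_1,\tilde\Phi_1$ that do not depend on $y$. So $h_1$ is constant, and by symmetry so is $h_2$.

Now let $z_1\to+\infty$. The share of the two-good bundle gives $\tilde\Phi(z_2+h_2+\Lambda(y))=\Phi(z_2+y)$, again for strictly increasing functions that do not depend on $y$. Setting $z_2=-y$ shows that $\Lambda(y)-y$ is constant.

All shocks have mean zero, so these constants vanish. Thus $\phi=\tilde\phi$ on $\mathbb R^3\times\{x\}\times\mathcal P^\circ$ for almost every $x$, and by continuity for every $x$. Lemma 2 completes the proof. ∎
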